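\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{\textbf{One-shot entanglement-assisted lossy quantum\\ data compression by rejection sampling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Datta, Renes, Renner, and Wilde that characterizes one-shot entanglement-assisted lossy compression of a finite-dimensional quantum source by the smooth max-information. The code is a form of rejection sampling: the sender measures the source weakly against one shared entangled pair at a time and announces the first pair that she accepts. An induction reduces the analysis to a single two-outcome measurement. The only other lemma, which serves both the converse and the achievability bound, mixes a state with a product state that dominates it. The proof uses no decoupling, embezzling, convex splitting, or hypothesis testing. It gives both bounds with their original smoothing and error parameters and with smaller correction terms.
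\end{abstract}

\section{Introduction}

A quantum source can be compressed below its entropy if the receiver tolerates some distortion. Barnum~\cite{B00} began the study of this trade-off, and Datta, Hsieh, and Wilde~\cite{DHW13} determined it for memoryless sources when the sender (Alice) and the receiver (Bob) share entanglement. Datta, Renes, Renner, and Wilde~\cite{DRRW13} then treated a single use of an arbitrary source. Their main result, Theorem~10 of~\cite{DRRW13}, bounds the number of qubits that Alice must send from above and below by half of an optimized smooth max-information, up to logarithmic corrections.

Both halves of their proof draw on substantial earlier results. The converse passes through the hypothesis testing relative entropy, a minimax argument, a comparison with the smooth max-relative entropy, and a comparison between two versions of the smooth max-information~\cite{CBR13}. The achievability bound invokes the state splitting theorem of Berta, Christandl, and Renner~\cite{BCR11}, which rests on decoupling and embezzling states.

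Lighter substitutes for this last ingredient have since appeared. Anshu, Devabathini, and Jain~\cite{ADJ17} derived state splitting from their convex-split lemma, of which Gour~\cite{G25} and Wilde~\cite{W26} gave new versions. In the shortest one that we know, due to Gour, one computes a second moment of a mixture on $n+1$ systems and converts it to a fidelity by the monotonicity of the R\'enyi divergences in their order. Uhlmann's theorem then supplies an encoder. Berta and Cheng~\cite{BC26} recently constructed an explicit joint measurement for channel simulation, and Anshu and Nguyen~\cite{AN26} gave an elementary one for port-based teleportation~\cite{IH08}. Each of these arguments treats all of the shared systems together and controls the cross terms between them.

For a classical input there is an easier method, namely rejection sampling. Alice tests the shared pairs one after another and tells Bob which one passed. Jain, Radhakrishnan, and Sen~\cite{JRS05} used it to compress quantum messages. The obstacle for a quantum input is that each failed test disturbs it. For example, Oufkir, Fawzi, and Berta~\cite{OFB24} use rejection sampling for channels with classical inputs but turn to convex splitting for quantum inputs. Our observation is that rejection sampling still works for a quantum input if the tests are weak, and that one operator inequality accounts for all of the disturbance.

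\section{Overview of Results}

All systems are finite-dimensional, and shared entanglement is free. The proof has the following parts.
\begin{itemize}
\item Lemma~\ref{lem:mix} shows that a state dominated by a product state is close to one for which either factor of the product can be replaced by the state's own marginal. Its proof takes three lines, and it stands in for the comparison theorem of~\cite{CBR13}.

\item Proposition~\ref{prop:converse} obtains the converse from this lemma and a standard operator inequality.

\item Lemma~\ref{lem:reject} is the main new step. Suppose that $\xi_{RB}\le K\,\xi_R\otimes\tau_B$ for states $\xi$ and $\tau$, and that Alice holds a purification of $\xi_R$. Then one classical message with $n$ possible values suffices to produce a state on $RB$ that is at least $\frac{n}{n+K-1}\,\xi_{RB}$ in the operator order.

\item Proposition~\ref{prop:achieve} combines the two lemmas into a code. At excess-distortion probability $\eps\in(0,1)$, its correction term is $\frac32\log(5/\eps)+1$, whereas that of~\cite{DRRW13} is $2\log(5/\eps)+4+\log\log(|B|+(5/\eps)^2)$. Theorem~\ref{thm:main}, which is Theorem~10 of~\cite{DRRW13}, follows from the two propositions.
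\end{itemize}

Our contribution is the argument rather than the constants. Dimension-free corrections also follow from convex splitting, and~\cite{G25,BC26} contain finer simulation bounds than we need. The next two sections fix notation and list the textbook facts that we use. The remaining sections follow the list above.

\section{Notation and Definitions}

A state is a positive semi-definite operator of unit trace. We write $|A|$ for the dimension of a system $A$, and $\psi$ for $\ket\psi\bra\psi$. Omitting a subscript indicates a marginal. Identity operators and identity channels on the other systems are left implicit, inverses are taken on the support, and logarithms are binary.

The fidelity is $F(\alpha,\nu):=\tr\sqrt{\sqrt\nu\,\alpha\sqrt\nu}$. If $\nu$ is a state and $\alpha\ge0$ has trace at most one, their purified distance is $P(\alpha,\nu):=\sqrt{1-F(\alpha,\nu)^2}$. We use the following standard facts about states $\alpha,\beta,\nu$ (see, e.g., Chapter~3 of~\cite{Wat18}).
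\begin{enumerate}
\item[(F1)] If $\alpha\ge s\beta$ with $s\ge0$, then $F(\alpha,\nu)^2\ge sF(\beta,\nu)^2$, because the square root is operator monotone.
\item[(F2)] Channels do not increase $P$, and $|\tr\Pi(\alpha-\beta)|\le P(\alpha,\beta)$ for every projector $\Pi$.
\item[(F3)] (Uhlmann's theorem.) If $\varphi_{RA}$ is pure and $|A|\ge|R|$, then every state $\alpha_R$ has a purification $\psi_{RA}$ with $P(\psi,\varphi)=P(\alpha_R,\varphi_R)$.
\end{enumerate}
We also use two properties of an $M$-dimensional system $Q$. First, averaging $U\beta_{QX}U^\dagger$ over the $M^2$ Heisenberg--Weyl unitaries $U$ on $Q$ gives $\frac{I_Q}{M}\otimes\beta_X$. Second, with shared entanglement, $Q$ can carry any one of $M^2$ classical messages (super-dense coding~\cite{BW92}).

The max-information and its smooth version are defined as in~\cite{BCR11,DRRW13}:
\begin{align}
I_{\max}(B;R)_\omega&:=\log\min\{K:\ \omega_{RB}\le K\,\sigma_R\otimes\omega_B\text{ for some state }\sigma_R\},\label{eq:imax}\\
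I^\delta_{\max}(B;R)_\omega&:=\min\{I_{\max}(B;R)_\mu:\ \mu_{RB}\ge0,\ 0<\tr\mu\le1,\ P(\mu,\omega)\le\delta\}.\label{eq:smooth}
\end{align}
Here $\omega$ in \eqref{eq:smooth} is a state. Dividing $\mu$ by its trace leaves $I_{\max}(B;R)_\mu$ unchanged and does not increase $P(\mu,\omega)$, so the minimizer in \eqref{eq:smooth} can be taken to be a state.

The following lemma is all that we need to know about smoothing. It plays the role of Theorem~2 of~\cite{CBR13}, which is proved by constructing a projector on a purification. Bounding a likelihood ratio by mixing is a familiar device in classical statistics~\cite{H95}.

\begin{lemma}[Mixing]\label{lem:mix}
Let $\mu_{RB}$, $\sigma_R$, $\tau_B$ be states with $\mu_{RB}\le K\,\sigma_R\otimes\tau_B$, and let $0<\delta<1$. Then the state $\xi_{RB}:=(1-\delta^2)\,\mu_{RB}+\delta^2\,\sigma_R\otimes\tau_B$ satisfies
\begin{equation}\label{eq:mix}
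\xi_{RB}\le\frac{K}{\delta^2}\,\xi_R\otimes\tau_B
\qquad\text{and}\qquad
\xi_{RB}\le\frac{K}{\delta^2}\,\sigma_R\otimes\xi_B .
\end{equation}
Moreover, $P(\xi,\nu)^2\le\delta^2+P(\mu,\nu)^2$ for every state $\nu_{RB}$.
\end{lemma}

\begin{proof}
Taking traces shows that $K\ge1$, so $\xi\le K\,\sigma\otimes\tau$. Now \eqref{eq:mix} follows from $\xi_R\ge\delta^2\sigma_R$ and $\xi_B\ge\delta^2\tau_B$. Since $\xi\ge(1-\delta^2)\mu$, fact (F1) gives $F(\xi,\nu)^2\ge F(\mu,\nu)^2-\delta^2$, which is the last claim.
\end{proof}

\section{One-Shot Entanglement-Assisted Rate Distortion Coding}

We recall the setting of~\cite{DRRW13}. The source is a state $\rho_A$ with purification $\varphi_{RA}$, and neither party has access to the reference $R$. Fix a distortion observable $\Delta_{RB}\ge0$ and a distortion level $D\ge0$. Let $\Pi_{RB}$ project onto the eigenspaces of $\Delta_{RB}$ with eigenvalue at most $D$.

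\begin{definition}
An entanglement-assisted code of size $M$ consists of a shared state $\Psi_{T_AT_B}$, an encoding channel $\mathcal{E}_{AT_A\to Q}$ with $|Q|=M$, and a decoding channel $\mathcal{D}_{QT_B\to B}$. It is an $(M,D,\eps)$ code if its output
\[
\omega_{RB}=(\mathcal{D}\circ\mathcal{E})(\varphi_{RA}\otimes\Psi_{T_AT_B})
\]
satisfies $\tr\Pi\omega\ge1-\eps$. We write $M^*$ for the least size of such a code, so that $\log M^*$ is the minimum qubit compression size.
\end{definition}

Both bounds on $\log M^*$ involve the quantity
\begin{equation}\label{eq:J}
J(\delta,\eps):=\min_{\cN_{A\to B}}\left\{\tfrac12 I^\delta_{\max}(B;R)_\omega:\ \omega_{RB}=\cN(\varphi_{RA}),\ \tr\Pi\omega\ge1-\eps\right\},
\end{equation}
where $\cN$ ranges over quantum channels. A minimum over the empty set is $+\infty$.

By an \emph{$n$-message protocol} we mean a channel from $A$ to $B$ implemented as follows. Alice measures $A$ together with her part of a shared state and sends Bob one of $n$ classical symbols. Bob then applies to his part a channel that depends on the symbol. By super-dense coding, every $M^2$-message protocol can be carried out by a code of size $M$.

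\section{A Converse Bound}

The inequality \eqref{eq:dominate} below is well known. It underlies the converse for state splitting in~\cite{BCR11}, and it also occurs inside the hypothesis testing argument of~\cite{DRRW13}. With Lemma~\ref{lem:mix}, it gives the converse directly.

\begin{proposition}\label{prop:converse}
For all $\eps,\delta\in(0,1)$,
\[
\log M^*\ge J(\delta,\eps)-\log(1/\delta).
\]
\end{proposition}

\begin{proof}
Take an $(M,D,\eps)$ code with output $\omega_{RB}$, and let $\beta_{RQT_B}$ be the state after encoding. The encoder acts on neither $R$ nor $T_B$, so $\beta_{RT_B}=\varphi_R\otimes\Psi_{T_B}$. The identity is one of the Heisenberg--Weyl unitaries on $Q$, and hence
\[
\beta\le\sum_U U\beta U^\dagger=M^2\,\varphi_R\otimes\frac{I_Q}{M}\otimes\Psi_{T_B}.
\]
Applying the decoder, and setting $\tau_B:=\mathcal{D}\big(\frac{I_Q}{M}\otimes\Psi_{T_B}\big)$, we obtain
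\begin{equation}\label{eq:dominate}
\omega_{RB}\le M^2\,\varphi_R\otimes\tau_B .
\end{equation}
Lemma~\ref{lem:mix} with $\mu=\nu=\omega$ gives a state $\xi$ with $P(\xi,\omega)\le\delta$ and $\xi_{RB}\le(M/\delta)^2\,\varphi_R\otimes\xi_B$. Thus $\frac12I^\delta_{\max}(B;R)_\omega\le\log(M/\delta)$. The channel implemented by the code is feasible in \eqref{eq:J}, so $J(\delta,\eps)\le\log(M/\delta)$.
\end{proof}

\section{Achievability via Rejection Sampling}

\subsection{Rejection Sampling with a Quantum Input}

As in~\cite{JRS05,IH08,ADJ17}, Alice and Bob share one entangled pair for each message, and Bob outputs his half of the pair that Alice names. Her test is built from the usual steering operator $G$~\cite{HJW93}, a quantum likelihood ratio that also enters the measurement of~\cite{BC26}. A classical likelihood ratio has mean one, and in the same way the mean of $G$ over a shared pair is the identity on the source. We therefore make the Kraus operator for rejection an \emph{affine} function of $G$. A rejection then leaves a component in which neither the pair nor the source has changed, and we know its weight exactly. As in the quantum Zeno effect~\cite{MS77}, the acceptance probability is of first order in the strength of the test, while the weight lost to disturbance is of second order.

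\begin{lemma}[Rejection sampling]\label{lem:reject}
Let $\xi_{RB}$ and $\tau_B$ be states with $\xi_{RB}\le K\,\xi_R\otimes\tau_B$, and let $\psi_{RA}$ be a purification of $\xi_R$. For every integer $n\ge1$ there is an $n$-message protocol $\cS_n$ such that
\[
\cS_n(\psi_{RA})\ge\frac{n}{n+K-1}\,\xi_{RB}.
\]
\end{lemma}

\begin{proof}
Let $\theta_{B'B}$ purify $\tau_B$, and take Schmidt decompositions $\ket\psi=\sum_i\sqrt{p_i}\,\ket i_R\ket i_A$ and $\ket\theta=\sum_j\sqrt{q_j}\,\ket j_{B'}\ket j_B$ with $p_i,q_j>0$. Put $\gamma:=\xi_R\otimes\tau_B$ and
\[
G_{AB'}:=\big(\gamma^{-1/2}\,\xi\,\gamma^{-1/2}\big)^{T}.
\]
Here the Schmidt bases are used to take the transpose and to move the operator from $RB$ to $AB'$, and $G$ vanishes on the orthogonal complement of their span. Then
\begin{equation}\label{eq:G}
0\le G\le KI,\qquad
\tr_{AB'}[G\,(\psi\otimes\theta)]=\xi_{RB},\qquad
\bra\theta G\ket\theta\,\ket\psi=\ket\psi .
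\end{equation}
The first relation restates the hypothesis. The second is the identity $\tr_{AB'}[X^T(\psi\otimes\theta)]=\gamma^{1/2}X\gamma^{1/2}$. The third holds because the operator
\[
\bra\theta G\ket\theta=\sum_jq_j\bra j_{B'}G\ket j_{B'}=\big(\xi_R^{-1/2}\,(\tr_B\xi)\,\xi_R^{-1/2}\big)^T
\]
on $A$ is the projector onto the support of $\psi_A$.

We now argue by induction. For $n=1$, Bob outputs $\tau_B$, and indeed $\xi_R\otimes\tau_B\ge\xi/K$.

Given $\cS_n$, put $m:=n+K$ and $L:=I-G/m$, so that $0\le L\le I$. In the protocol $\cS_{n+1}$, the parties share one additional pair $\theta_{B'B}$. Alice measures $AB'$ with the Kraus operators $\sqrt{I-L^2}$ (accept) and $L$ (reject). If she accepts, she sends the symbol $n+1$, and Bob outputs his half of this pair. If she rejects, she runs her part of $\cS_n$ on $A$. Bob then receives a symbol in $\{1,\dots,n\}$, discards his half of the additional pair, and runs his part of $\cS_n$.

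On input $\psi$, the accepting branch contributes to the output the operator
\begin{equation}\label{eq:accept}
\tr_{AB'}[(I-L^2)(\psi\otimes\theta)]\ge\frac{2m-K}{m^2}\,\xi .
\end{equation}
This follows from \eqref{eq:G}, because $I-L^2=(2mG-G^2)/m^2\ge(2m-K)G/m^2$ and the map $X\mapsto\tr_{AB'}[X(\psi\otimes\theta)]$ is positive.

In the rejecting branch, the unnormalized state handed to $\cS_n$ is
\begin{equation}\label{eq:reject}
\tr_{B'B}[L\,(\psi\otimes\theta)\,L]\ge\bra\theta L\ket\theta\,\psi\,\bra\theta L\ket\theta=\Big(\frac{m-1}{m}\Big)^2\psi .
\end{equation}
For the inequality, evaluate the partial trace in an orthonormal basis containing $\ket\theta$ and keep only that term. The equality is the third relation in \eqref{eq:G}.

Since $\cS_n$ is completely positive and $\cS_n(\psi)\ge\frac{n}{m-1}\,\xi$, adding the two branches gives
\[
\cS_{n+1}(\psi)\ge\frac{(2m-K)+n(m-1)}{m^2}\,\xi=\frac{n+1}{m}\,\xi=\frac{n+1}{n+K}\,\xi .\qedhere
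\]
\end{proof}

\begin{remark}
The projection onto $\theta$ in \eqref{eq:reject} belongs to the analysis only, and the parties never perform it. The fraction $n/(n+K-1)$ is already known as a lower bound on a squared fidelity, both for convex splitting~\cite{ADJ17,G25} and, with $K=|B|^2$, for port-based teleportation~\cite{BK11}. Lemma~\ref{lem:reject} obtains it in the operator order. For classical inputs, an operator inequality with the factor $1-(1-1/K)^n$ is Proposition~4.1 of~\cite{OFB24}.
\end{remark}

\subsection{The Rate Distortion Code}

\begin{proposition}\label{prop:achieve}
For all $\eps\in(0,1)$,
\[
\log M^*\le J(\eps/5,\eps/5)+\tfrac32\log(5/\eps)+1 .
\]
\end{proposition}

\begin{proof}
Put $\delta:=\eps/5$. Let $\omega_{RB}=\cN(\varphi_{RA})$ for any channel $\cN$ with $\tr\Pi\omega\ge1-\delta$, and define $K$ by $\log K=I^\delta_{\max}(B;R)_\omega$. Then there are states $\mu_{RB}$, $\sigma_R$, and $\tau_B=\mu_B$ with $\mu\le K\,\sigma\otimes\tau$ and $P(\mu,\omega)\le\delta$. Lemma~\ref{lem:mix} gives a state $\xi$ with
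\begin{equation}\label{eq:xi}
\xi_{RB}\le\frac{K}{\delta^2}\,\xi_R\otimes\tau_B,\qquad P(\xi,\omega)\le\sqrt2\,\delta .
\end{equation}
Alice can embed $A$ in a larger space, so we may assume that $|A|\ge|R|$. Since $\omega_R=\varphi_R$, facts (F2) and (F3) give a purification $\psi_{RA}$ of $\xi_R$ with $P(\psi,\varphi)\le\sqrt2\,\delta$.

Let $M:=\big\lceil\sqrt{K/\delta^3}\,\big\rceil$. By Lemma~\ref{lem:reject}, there is an $M^2$-message protocol $\cS$, and hence a code of size $M$, with
\begin{equation}\label{eq:S}
\cS(\psi)\ge\frac{M^2}{M^2+K/\delta^2}\,\xi\ge(1-\delta)\,\xi .
\end{equation}
Running this code on the actual source, we find that
\begin{align*}
\tr\Pi\,\cS(\varphi)
&\ge\tr\Pi\,\cS(\psi)-\sqrt2\,\delta\\
&\ge\tr\Pi\xi-(1+\sqrt2)\,\delta\\
&\ge\tr\Pi\omega-(1+2\sqrt2)\,\delta\\
&\ge1-\eps .
\end{align*}
The first step uses (F2) and the choice of $\psi$, the second uses \eqref{eq:S}, and the third uses (F2) and \eqref{eq:xi}. The last holds because $\tr\Pi\omega\ge1-\delta$ and $2+2\sqrt2<5$. We thus have an $(M,D,\eps)$ code. Since $K\ge1$, its size satisfies $M\le2\sqrt{K/\delta^3}$. Taking logarithms and minimizing over $\cN$ finishes the proof.
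\end{proof}

\section{The One-Shot Rate-Distortion Theorem}

We now state the theorem of~\cite{DRRW13} in the notation \eqref{eq:J} and deduce it from the two propositions.

\begin{theorem}[Datta, Renes, Renner, and Wilde]\label{thm:main}
Let $\rho_A$ be a source with purification $\varphi_{RA}$ and let $\Delta_{RB}$ be a distortion observable, all on finite-dimensional systems. Let $D\ge0$ and $0<\eps<1$. Then the entanglement-assisted minimum qubit compression size satisfies
\begin{equation}\label{eq:upper}
\log M^*\le J(\eps/5,\eps/5)+\chi_1
\end{equation}
and, for every $\eps'$ with $2\eps<\eps'<1/2$,
\begin{equation}\label{eq:lower}
\log M^*\ge J\big(2\sqrt{2\eps'},\eps\big)-\chi_2 ,
\end{equation}
where
\begin{align*}
\chi_1&:=2\log(5/\eps)+4+\log\log\big(|B|+(5/\eps)^2\big),\\
\chi_2&:=\frac12\log\left[\left(\frac1{\eps'}+\frac1{1-\sqrt{2\eps'}}\right)\frac1{\eps'/2-\eps}\right].
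\end{align*}
\end{theorem}

\begin{remark}
The condition on $\eps'$ is written as $\eps'\ge2\eps$ in~\cite{DRRW13}. The range above consists of exactly those $\eps'\ge2\eps$ for which $\chi_2$ is a real number, so no case is lost. At $\eps'=2\eps$ and at $\eps'=1/2$ a denominator vanishes and the bound is vacuous. For $\eps'>\max\{2\eps,1/2\}$ the argument of the logarithm is negative, because $0<\sqrt{2\eps'}-1<\eps'$.
\end{remark}

\begin{remark}
The max-information \eqref{eq:imax} is not symmetric in its two systems, but the theorem also holds with $I^\delta_{\max}(R;B)$ in \eqref{eq:J}. The proof of Proposition~\ref{prop:achieve} never uses that $\tau_B=\mu_B$, and in the proof of Proposition~\ref{prop:converse} one takes the other inequality in \eqref{eq:mix}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:achieve} implies \eqref{eq:upper}, because $\frac32\log(5/\eps)+1\le\chi_1$. For \eqref{eq:lower}, apply Proposition~\ref{prop:converse} with $\delta=\sqrt{\eps'}$:
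\[
\log M^*\ge J\big(\sqrt{\eps'},\eps\big)-\tfrac12\log(1/\eps')\ge J\big(2\sqrt{2\eps'},\eps\big)-\chi_2 .
\]
The second inequality holds because $J$ is non-increasing in its first argument and the expression in square brackets in $\chi_2$ exceeds $1/\eps'$.
\end{proof}

\section{Conclusion}

We have derived the one-shot entanglement-assisted rate-distortion theorem from two elementary lemmas. Mixing with a product state handles the smoothing in both directions. Rejection sampling with weak tests provides the code, and its analysis consists of the two inequalities \eqref{eq:accept} and \eqref{eq:reject}, each of which concerns a single entangled pair.

We leave two questions open. The first is whether the factor $n/(n+K-1)$ in Lemma~\ref{lem:reject} can be improved for all states when Bob may do more than select a pair. The second is whether a similar induction can replace convex splitting in tasks where Bob holds quantum side information, such as state redistribution.

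\begin{thebibliography}{99}

\bibitem{ADJ17}
Anurag Anshu, Vamsi Krishna Devabathini, and Rahul Jain.
Quantum communication using coherent rejection sampling.
\emph{Physical Review Letters}, 119:120506, 2017.

\bibitem{AN26}
Anurag Anshu and Quynh T. Nguyen.
A simple proof of unitary parallelization via port-based teleportation.
2026. arXiv:2610.30761.

\bibitem{B00}
Howard Barnum.
Quantum rate-distortion coding.
\emph{Physical Review A}, 62:042309, 2000.

\bibitem{BK11}
Salman Beigi and Robert K\"onig.
Simplified instantaneous non-local quantum computation with applications to position-based cryptography.
\emph{New Journal of Physics}, 13:093036, 2011.

\bibitem{BW92}
Charles H. Bennett and Stephen J. Wiesner.
Communication via one- and two-particle operators on Einstein-Podolsky-Rosen states.
\emph{Physical Review Letters}, 69:2881--2884, 1992.

\bibitem{BC26}
Mario Berta and Hao-Chung Cheng.
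Second-order duality of entanglement-assisted quantum channel coding and simulation.
2026. arXiv:2612.24957.

\bibitem{BCR11}
Mario Berta, Matthias Christandl, and Renato Renner.
The quantum reverse Shannon theorem based on one-shot information theory.
\emph{Communications in Mathematical Physics}, 306:579, 2011. arXiv:0912.3805.

\bibitem{CBR13}
Nikola Ciganovi\'c, Normand J. Beaudry, and Renato Renner.
Smooth max-information as one-shot generalization for mutual information.
2013. arXiv:1308.5884.

\bibitem{DHW13}
Nilanjana Datta, Min-Hsiu Hsieh, and Mark M. Wilde.
Quantum rate distortion, reverse Shannon theorems, and source-channel separation.
\emph{IEEE Transactions on Information Theory}, 59:615--630, 2013. arXiv:1108.4940.

\bibitem{DRRW13}
Nilanjana Datta, Joseph M. Renes, Renato Renner, and Mark M. Wilde.
One-shot lossy quantum data compression.
\emph{IEEE Transactions on Information Theory}, 59:8057--8076, 2013. arXiv:1304.2336.

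\bibitem{G25}
Gilad Gour.
Convex split lemma without inequalities.
2025. arXiv:2502.06526.

\bibitem{H95}
Tim Hesterberg.
Weighted average importance sampling and defensive mixture distributions.
\emph{Technometrics}, 37:185--194, 1995.

\bibitem{HJW93}
Lane P. Hughston, Richard Jozsa, and William K. Wootters.
A complete classification of quantum ensembles having a given density matrix.
\emph{Physics Letters A}, 183:14--18, 1993.

\bibitem{IH08}
Satoshi Ishizaka and Tohya Hiroshima.
Asymptotic teleportation scheme as a universal programmable quantum processor.
\emph{Physical Review Letters}, 101:240501, 2008. arXiv:0807.4568.

\bibitem{JRS05}
Rahul Jain, Jaikumar Radhakrishnan, and Pranab Sen.
Prior entanglement, message compression and privacy in quantum communication.
In \emph{Proceedings of the 20th IEEE Conference on Computational Complexity}, pages 285--296, 2005.

\bibitem{MS77}
Baidyanath Misra and E. C. George Sudarshan.
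The Zeno's paradox in quantum theory.
\emph{Journal of Mathematical Physics}, 18:756--763, 1977.

\bibitem{OFB24}
Aadil Oufkir, Omar Fawzi, and Mario Berta.
Optimality of meta-converse for channel simulation.
2024. arXiv:2410.08140.

\bibitem{Wat18}
John Watrous.
\emph{The Theory of Quantum Information}.
Cambridge University Press, 2018.

\bibitem{W26}
Mark M. Wilde.
Convex splitting by binary quantum hypothesis testing.
2026. arXiv:2611.25496.

\end{thebibliography}

\end{document}
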